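\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\lmax}{\operatorname{\mathsf{lmax}}}
\newcommand{\clip}{\operatorname{\mathsf{clip}}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\tab}{\hspace*{0.25in}}
\newcommand{\rem}[1]{\hfill\mbox{\em ---#1}}

\title{Width-Independent Parallel Packing and Covering:\\
Exponent One Is Necessary Unless NC Collapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a conditional lower bound on the parallel time needed to
approximately solve explicitly given packing and covering problems.

Suppose that, for some constant $\alpha<1$, a deterministic algorithm
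with polynomial work approximates unweighted fractional set cover
within a $1+\epsilon$ factor in parallel time
$\epsilon^{-\alpha}\polylog(N/\epsilon)$ on inputs of size $N$. We show
that the NC hierarchy then collapses to a fixed level, and that every
problem in P has circuits of depth $(\log n)^{O(\log\log n)}$. The same
holds for pure packing, for mixed packing and covering, and for
non-negative linear equations. Unless both collapses occur, the
exponent in the recent $\tilde O(1/\epsilon)$ bound for pure packing
and covering is therefore optimal.

The main contribution is that the bound covers all parallel algorithms
with polynomial work, whatever they do with the matrix. The proof
encodes any circuit of size $S$ and depth $T$ as a 0/1 packing problem
of size $S^{O(1+\log T/\log\log S)}$ with $1/\epsilon=O(T\log S)$.

Large width is essential. Pure packing and covering problems of width
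at most $\rho$ can be solved with polynomial work in parallel time
$(\rho/\epsilon)^{2/3}$ times a polylogarithmic factor.
\end{abstract}

\section{Background}

Let $A$ be a non-negative matrix and write $|x|$ for the 1-norm of $x$.
The {\em packing problem} for $A$ is $\max\{|x| : Ax\le\one,\ x\ge0\}$.
Its dual, $\min\{|y| : A^{\top}y\ge\one,\ y\ge 0\}$, is a {\em covering
problem}; for a 0/1 matrix this is unweighted fractional set cover. The
{\em width} is the common optimum times the largest entry of $A$. A
{\em mixed} problem has constraints of both kinds.

Luby and Nisan \cite{LN} showed that packing and covering problems can
be approximated within $1+\epsilon$ in parallel time
$\epsilon^{-4}\polylog(N/\epsilon)$, whatever the width. Call the power
of $1/\epsilon$ in such a bound the {\em exponent} of the algorithm.
Young \cite{Young} obtained exponent 4 for mixed problems and asked for
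exponent 3 or 2. Allen-Zhu and Orecchia \cite{AO} reached 3 for pure
problems. Mahoney, Rao, Wang, and Zhang \cite{MRWZ} reached 2 for pure
problems and 3 for mixed ones. In 2026, Diakonikolas and Kornowski
\cite{DK} reached exponent 1 for pure problems, with a number of
operations nearly linear in the input size and in $1/\epsilon$.

Where must this sequence stop? Most lower bounds in the area restrict
the algorithm, either to oracle access \cite{KY,DK} or to local
communication \cite{KMW}. They do not apply to an algorithm that holds
the matrix and can square it or invert it. Such operations take
polylogarithmic parallel time, and Section~\ref{width} shows that they
can help. Among the results for unrestricted algorithms, Trevisan and
Xhafa \cite{TX} showed that solving packing problems {\em exactly} is
P-complete. Kyng, Wang, and Zhang \cite{KWZ} tied the sequential cost
of high accuracy to that of solving linear equations. Neither result
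determines the exponent.

Our contribution is a lower bound of 1 on the exponent of every
width-independent algorithm with polynomial work
(Theorem~\ref{main}). It is conditional, as it must be while
$\mathrm{P}\ne\NC$ is unproved. For deterministic algorithms, either of
two assumptions suffices: that $\NC\ne\NC^j$ for every $j$, or that
$\mathrm{EXP}\not\subseteq\mathrm{DSPACE}(n^{O(\log n)})$. Neither
assumption specifies an exponent. The bound rests on an unconditional
reduction (Theorem~\ref{reduction}), by which packing with accuracy
$\epsilon$ can express about $1/\epsilon$ steps of an arbitrary
parallel computation.

We use several ideas from earlier work. Our encoding of circuits by
polynomials is the {\em sum-check} technique of Lund, Fortnow, Karloff,
and Nisan \cite{LFKN}, applied level by level as by Fortnow and Lund
\cite{FL} and by Goldwasser, Kalai, and Rothblum \cite{GKR}. It also
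resembles Spielman's fault-tolerant circuits \cite{Spielman}. The link
between proof systems and linear programs is known in both directions.
Ito \cite{Ito} used Young's algorithm to bound the power of two
no-signaling provers. Kalai, Raz, and Regev \cite{KRR}, whose work is
the closest in spirit to ours, used no-signaling proofs to give
conditional space lower bounds for approximating general linear
programs. Reductions that preserve polynomial speed-ups go back to
Condon \cite{Condon}, and Lipton and Williams \cite{LW} amplify
speed-ups for circuit evaluation. What we add is a {\em pure} packing
formulation whose gap falls only linearly with the depth. This linear
loss lets any exponent below 1 be applied repeatedly to its own
computation.

Sections~\ref{lp}--\ref{collapse} prove the lower bound.
Section~\ref{width} gives the algorithm for bounded width, and
Section~\ref{examples} gives two further applications.

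\section{Packing Problems that Compute}\label{lp}

All of our hard instances have the following form.

\smallskip\noindent{\sc Gap Packing:} Given a 0/1 matrix $A$ and
positive integers $K$ and $1/\epsilon$, distinguish between two cases:

\noindent\tab{\em yes:} some 0/1 vector $x$ has $Ax=\one$ and $|x|=K$;

\noindent\tab{\em no:} every real $x\ge0$ with
$Ax\le(1+\epsilon)\one$ has $|x|<K$.

\smallskip
We write $N$ for the larger dimension of $A$. Each of the usual
approximation problems decides {\sc Gap Packing}. A
$(1+\epsilon)$-approximate packing $x$ has $(1+\epsilon)|x|\ge K$
exactly in the yes case. By duality, a $(1+\epsilon)$-approximate cover
$y$ has $|y|\ge K$ exactly in the yes case. The mixed system
$Ax\le\one$, $|x|\ge K$ is feasible in the yes case, and has no
approximately feasible vector, in the sense of \cite{Young}, in the no
case.

The usual linear program for a circuit is of no use here. The
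constraint $z\ge x+y-1$ for an {\sc and} gate passes the errors of both
inputs to the output, so errors can double at each level. We need
errors that only add up from level to level. To get them, we compute on
codewords, any two of which differ almost everywhere.

Let $\F$ be the field with a prime number $p$ of elements, and fix a
degree bound $D<p$. A {\em label} is a pair $g=(g_1,g_2)$ of univariate
polynomials over $\F$ of degree at most $D$. Two distinct labels agree
at no more than $D$ arguments. A {\em line in direction $i$} is a set
of $p$ points of $\F^k$ that differ only in coordinate $i$. When $g$ is
attached to such a line and $q$ is a point of the line, $g(q)$ means
$g(q_i)\in\F^2$.

\begin{definition}
A {\em line program} of length $R\ge1$ on $\F^k$ consists of directions
$i_0,\ldots,i_R$ and rules $\Gamma_1,\ldots,\Gamma_R$. Each rule maps a
point and a label to an element of $\F^2$. Let $\ell_s(q)$ be the line
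through $q$ in direction $i_s$. The {\em tables} $f_s:\F^k\to\F^2$ of
the program are
\[
f_0(q)=(0,0),\qquad
f_s(q)=\Gamma_s\bigl(q,\ f_{s-1}|_{\ell_{s-1}(q)}\bigr).
\]
We require that the restriction of $f_s$ to each line in direction
$i_s$ be a label. We also require that $f_R$ be identically $(1,1)$
(the program {\em accepts}) or identically $(0,0)$ (it {\em rejects}).
\end{definition}

\begin{figure}[t]
\centering
\fbox{\parbox{0.94\textwidth}{
{\bf in:} a line program of length $R$ on $\F^k$, with $p>2D(R+1)$\\
{\bf out:} an instance $A,K,\epsilon$ of {\sc Gap Packing}

\smallskip
1. Create a variable $x(s,\ell,g)$ for each $0\le s\le R$, each line
$\ell$ in direction $i_s$, and each label $g$.\\
\tab For $s=0$ keep only $g\equiv(0,0)$. For $s=R$ keep only
$g\equiv(1,1)$.

\smallskip
2. For each $s$ and $\ell$, add the row $\sum_g x(s,\ell,g)\le1$.
\rem{one label per line}

\smallskip
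3. For each $1\le s\le R$, $q\in\F^k$, and $a\in\F^2$, add the row
\rem{call it row $(s,q,a)$}
\[
\sum_{g\,:\,\Gamma_s(q,g)=a}x(s-1,\ell_{s-1}(q),g)
\;+\sum_{g\,:\,g(q)\ne a}x(s,\ell_s(q),g)\;\le\;1 .
\]

4. Return these rows, $K=(R+1)p^{k-1}$, and $\epsilon=1/(2R)$.
}}
\caption{The packing problem of a line program. Writing it down
requires the rules but not the tables.}
\label{figlp}
\end{figure}

The packing problem for a line program is shown in Fig.~\ref{figlp}.
Think of $x(s,\ell,\cdot)$ as a distribution over guesses for
$f_s|_\ell$. Row $(s,q,a)$ forbids the guess at stage $s-1$ to imply
$f_s(q)=a$ while the guess at stage $s$ denies it.

For the analysis, call the variable $x(s,\ell,g)$ {\em correct} if
$g=f_s|_\ell$, and call row $(s,q,a)$ {\em correct} if $a=f_s(q)$. If
the program accepts, the correct variables form a large packing. If it
rejects, the correct rows form a small fractional cover.

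\begin{lemma}\label{yes}
If the program accepts, Fig.~\ref{figlp} returns a yes instance.
\end{lemma}
\begin{proof}
Since $f_0\equiv(0,0)$ and $f_R\equiv(1,1)$, each of the $K$ pairs
$(s,\ell)$ has exactly one correct variable. Set these to 1 and all
others to 0. The rows from step~2 hold with equality. In row $(s,q,a)$,
the two sums are 1 and 0 if $a=f_s(q)$, and are 0 and 1 otherwise.
\end{proof}

\begin{lemma}\label{no}
If the program rejects, Fig.~\ref{figlp} returns a no instance.
\end{lemma}
\begin{proof}
We claim that each variable $x(s,\ell,g)$ occurs in at least $p-D$
correct rows.

Suppose the variable is correct. The program rejects, so no variable of
stage $R$ is correct, and hence $s<R$. For each of the $p$ points
$q\in\ell$ we have $\Gamma_{s+1}(q,g)=f_{s+1}(q)$. So the variable
occurs in the first sum of row $(s+1,q,f_{s+1}(q))$.

Suppose the variable is not correct. Then $s\ge1$, and $g$ and
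$f_s|_\ell$ are distinct labels. Thus $g(q)\ne f_s(q)$ for at least
$p-D$ points $q\in\ell$. For each such $q$, the variable occurs in the
second sum of row $(s,q,f_s(q))$. This proves the claim.

Now let $x\ge0$ satisfy $Ax\le(1+\epsilon)\one$. Adding the $Rp^k$
correct rows gives $(p-D)|x|\le(1+\epsilon)Rp^k$. Since
$(1+\epsilon)R=R+\frac12$ and $1-D/p>(R+\frac12)/(R+1)$,
\[
|x|\;\le\;\frac{(R+\frac12)\,p^{k-1}}{1-D/p}\;<\;(R+1)p^{k-1}\;=\;K.
\qedhere
\]
\end{proof}

\section{Reducing Circuits to Packing}\label{circuits}

Circuits are Boolean, with fan-in two. An {\em $(S,T)$-instance} is a
circuit with constants at its inputs, one output gate, at most $S$
gates (inputs included), and depth at most $T$. We assume $S\ge16$ and
$T\ge1$. Its {\em value} is that of the output gate. Logarithms are
base two unless written $\ln$.

Given an $(S,T)$-instance, set
\[
h=\lceil\sqrt{\log S}\,\rceil,\quad
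m=\lceil\log S/\log h\rceil,\quad
D=2(h-1),\quad R=(T+2)(3m+1).
\]
Let $p$ be the least prime above $2D(R+1)$, so that $p\le4D(R+1)$. Let
$H=\{0,\ldots,h-1\}\subseteq\F$. Name the gates by elements of $H^m$,
using spare names for dummy constants.

Each gate $i$ has two predecessors $i',i''$ and an operation
$\mathrm{op}_i$. We write $\mathrm{op}_i$ as a polynomial over $\F$ of
degree at most one in each of its two arguments. An input has a
constant operation and arbitrary predecessors. We evaluate the circuit
in {\em rounds}. Start with $z(i)=0$ for all $i$, and in each round
update all gates at once by
\begin{equation}\label{round}
z^{\rm new}(i)=\mathrm{op}_i\bigl(z(i'),z(i'')\bigr).
\end{equation}
After $t+1$ rounds every gate of depth at most $t$ has its true value.
We run $T+1$ rounds, and then one more in which every gate copies the
output gate. The last round also has the form~(\ref{round}), with other
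predecessors and operations.

\begin{lemma}\label{program}
There is a line program of length $R$ on $\F^{3m}$ that accepts if the
instance has value 1 and rejects otherwise. Its rules can be evaluated
from the instance in space $O((m+h)\log p)$.
\end{lemma}
\begin{proof}
For $i\in H^m$ let
\[
\delta_i(u)=\prod_{j=1}^m\ \prod_{\xi\in H\setminus\{i_j\}}
\frac{u_j-\xi}{i_j-\xi}.
\]
This polynomial has degree $h-1$ in each variable. On $H^m$ it is the
indicator of $i$, and $\sum_i\delta_i\equiv1$. Encode the state $z$ by
$Z(u)=\sum_i z(i)\delta_i(u)$.

Write a point as $q=(u,v,w)$ with $u,v,w\in\F^m$. At the start of each
round the table will be $(Z(u),Z(u))$, as $f_0$ is. A round takes
$3m+1$ steps. For each step we give the direction in which the previous
table is read, and the rule applied to the label $g$ found there.

{\em Split ($m$ steps).} For $j=1,\ldots,m$, read in direction $u_j$
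and use $\Gamma(q,g)=(g_1(v_j),g_2(w_j))$. This substitutes $v_j$ for
$u_j$ in the first component and $w_j$ for $u_j$ in the second.
Afterwards the table is $(Z(v),Z(w))$.

{\em Apply the gates (one step).} Read in direction $u_1$, and let both
components of $\Gamma(q,g)$ be
\[
\sum_{i\in H^m}\delta_i(u)\,\delta_{i'}(v)\,\delta_{i''}(w)\,
\mathrm{op}_i\bigl(g_1(q),g_2(q)\bigr).
\]
In the resulting table the arguments of $\mathrm{op}_i$ are $Z(v)$ and
$Z(w)$.

{\em Sum ($2m$ steps).} Read in the directions
$v_1,\ldots,v_m,w_1,\ldots,w_m$ in turn, each time using
$\Gamma(q,g)=\sum_{\xi\in H}g(\xi)$. This sums the table over
$v,w\in H^m$. Each component becomes
\[
\sum_i\delta_i(u)\,\mathrm{op}_i\bigl(z(i'),z(i'')\bigr)=Z^{\rm new}(u),
\]
as the next round requires.

Every table has degree at most $2(h-1)=D$ in each variable, so its
restrictions to lines are labels. After round $T+2$, the state $z$ is
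constant and equal to the value of the instance, and hence so is $Z$.
The last direction $i_R$ is arbitrary. Finally, to evaluate a rule it
suffices to store a point, a label, and a constant number of counters,
gate names, and field elements.
\end{proof}

\begin{theorem}\label{reduction}
An $(S,T)$-instance can be transformed into an instance of {\sc Gap
Packing} that is a yes instance if the value is 1 and a no instance if
the value is 0, with
\[
\frac1\epsilon=O\Bigl(\frac{T\log S}{\log\log S}\Bigr)
\qquad\mbox{and}\qquad
\max\{S,1/\epsilon\}\le N\le S^{O(1+\log T/\log\log S)}.
\]
The transformation uses space $O(\log N)$. The dimensions of $A$, and
the numbers $K$ and $\epsilon$, depend only on $S$ and $T$. Moreover,
every $x\ge0$ with $Ax\ge\one$ has $|x|\ge K$.
\end{theorem}
\begin{proof}
Apply Fig.~\ref{figlp} to the program of Lemma~\ref{program}, and use
Lemmas~\ref{yes} and~\ref{no}. We have $m=O(\log S/\log\log S)$ and
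$h=O(m)$. Thus $1/\epsilon=2R=O(Tm)$ and
$\log p=O(\log T+\log\log S)$. There are $Rp^{3m+2}+K$ rows and at most
$Kp^{2D+2}$ columns, so $\log N=\Theta(m\log p)$. This gives the upper
bound on $N$. The lower bound holds because $p^m\ge h^m\ge S$ and
$p\ge 2R$. Each entry of $A$ needs at most one evaluation of a rule or
of a label, which gives the space bound. For the last claim, add the
$K$ rows from step~2.
\end{proof}

When $T$ is polylogarithmic in $S$, the matrix has polynomial size. In
the other direction, {\sc Gap Packing} with polylogarithmic
$1/\epsilon$ is in NC \cite{LN}. So approximate packing characterizes
that class.

\begin{corollary}
A language is in $\NC$ if and only if it reduces in logarithmic space
to {\sc Gap Packing} with $1/\epsilon\le\polylog N$. For a language in
$\NC^j$, $1/\epsilon=O(\log^{j+1}N)$ suffices.
\end{corollary}

\section{Repeating the Speed-Up}\label{collapse}

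By a {\em parallel algorithm} we mean a family of circuits, one for
each choice of the input dimensions and of $1/\epsilon$, that can be
generated in space logarithmic in their size bound. Time is depth and
work is size. This includes PRAM algorithms with polynomial work on
numbers of polynomially many bits, since the standard simulation
\cite{SV} costs a polylogarithmic factor in time and a polynomial
amount of work.

We use two facts due to Borodin \cite{Borodin}. A function of at most
$S^{O(1)}$ bits that is computable in space $O(\log S)$ has uniform
circuits of depth $O(\log^2S)$ and size $S^{O(1)}$. A language with
uniform circuits of depth $d(n)\ge\log n$ can be decided in space
$O(d(n))$. Note also that the rounds~(\ref{round}) evaluate any
$(S,T)$-instance in depth $O(T\log S)$ and size $(ST)^{O(1)}$.

Call a parallel algorithm for {\sc Gap Packing} {\em fast} if its work
is $(N/\epsilon)^{O(1)}$ and its time is
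$\epsilon^{-\alpha}\polylog(N/\epsilon)$ for a constant $\alpha<1$. We
may take $\alpha$ to be positive and rational. By
Theorem~\ref{reduction}, a fast algorithm evaluates any circuit of
depth $T$ in time about $T^\alpha$. Its own computation is again a
circuit, to which the same reduction applies.

\begin{lemma}\label{compress}
Suppose there is a fast algorithm. Then there is a constant $b\ge1$
such that any $(S,T)$-instance can be transformed, in space
$O(\log S')$, into an $(S',T')$-instance with the same value. Here
$S'\ge S$ and $T'$ depend only on $S$ and $T$, and
\begin{equation}\label{rec}
\log S'\le b\log S\,\Bigl(1+\frac{\log T}{\log\log S}\Bigr),
\qquad T'\le T^\alpha(\log S')^b.
\end{equation}
\end{lemma}
\begin{proof}
Compute $A,K,\epsilon$ by Theorem~\ref{reduction}. Output the circuit
that the fast algorithm uses for these dimensions and this $\epsilon$,
with the bits of $A$ and $K$ at its inputs. Since $1/\epsilon\le N$,
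its size is at most $S'=N^c$ for a constant $c\ge1$. Its depth is
$O(T\log S)^\alpha\polylog N$. Both bounds in~(\ref{rec}) follow for
large enough $b$.
\end{proof}

\begin{lemma}\label{nc}
If there is a fast algorithm, then $\NC=\NC^{j}$ for some fixed $j$.
\end{lemma}
\begin{proof}
Put $j^*=\lceil b/(1-\alpha)\rceil+1$. A language in NC reduces in
logarithmic space to $(S,T)$-instances with $S=n^{O(1)}$ and
$T\le(\log S)^t$, for some constant $t$. By~(\ref{rec}), one
application of Lemma~\ref{compress} gives
\[
S'\le S^{b(1+t)},\qquad T'\le(\log S')^{\alpha t+b}.
\]
The iterates of $t\mapsto\alpha t+b$ converge to $b/(1-\alpha)$. So a
constant number of applications brings $t$ below $j^*$. Their
composition runs in logarithmic space and returns an instance of
polynomial size. That instance can be evaluated in depth
$O(\log^{j^*+1}n)$. Hence the language is in $\NC^{j^*+1}$, and $j^*$
does not depend on the language.
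\end{proof}

\begin{lemma}\label{p}
If there is a fast algorithm, then every language in $\mathrm P$ has
uniform circuits of depth $(\log n)^{O(\log\log n)}$.
\end{lemma}
\begin{proof}
A language in P reduces in logarithmic space to $(S_0,T_0)$-instances
with $S_0=T_0=n^{c}$, for a constant $c\ge1$ \cite{Ladner}. Let
$(S_i,T_i)$ be the parameters after $i$ applications of
Lemma~\ref{compress}. Put $\tau_i=\log T_i$ and
$\sigma_i=\log\log S_i$. By~(\ref{rec}),
\[
\sigma_{i+1}\le\sigma_i+\log\bigl(b(1+\tau_i)\bigr),
\qquad
\tau_{i+1}\le\alpha\tau_i+b\sigma_{i+1}.
\]
We stop after $I=\lceil\log\tau_0/\log(1/\alpha)\rceil=O(\log\log n)$
applications. Define
\[
\sigma^*=\sigma_0+I\log\bigl(b(1+\tau_0)\bigr)=O\bigl((\log\log n)^2\bigr).
\]
For large $n$ we have $b\sigma^*\le(1-\alpha)\tau_0$. Induction on
$i\le I$ then gives
$\sigma_i\le\sigma_0+i\log(b(1+\tau_0))\le\sigma^*$ and
$\tau_i\le\tau_0$. Unrolling the second recurrence,
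\[
\tau_I\le\alpha^I\tau_0+\frac{b\sigma^*}{1-\alpha}
=O\bigl((\log\log n)^2\bigr).
\]
Thus $T_I$ and $\log S_I$ are both $(\log n)^{O(\log\log n)}$. The
transformations take total depth $O(I\log^2S_I)$, and the last instance
can be evaluated in depth $O(T_I\log S_I)$.
\end{proof}

The circuits in Lemma~\ref{p} need not have polynomial size. They do
place P in space $(\log n)^{O(\log\log n)}$. Padding an input of length
$n$ to length $2^{n^{O(1)}}$ then places EXP in space $n^{O(\log n)}$.
With the observations at the start of Section~\ref{lp}, we have the
main result.

\begin{theorem}\label{main}
Let $\alpha<1$ be a constant. Suppose that packing, covering, or mixed
packing and covering, even restricted to 0/1 matrices, can be
approximated within $1+\epsilon$ by a deterministic parallel algorithm
with work $(N/\epsilon)^{O(1)}$ and time
$\epsilon^{-\alpha}\polylog(N/\epsilon)$. Then all of the following
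hold:
\begin{enumerate}
\item $\NC=\NC^j$ for some fixed $j$;
\item every language in $\mathrm P$ has uniform circuits of depth
$(\log n)^{O(\log\log n)}$;
\item $\mathrm{EXP}\subseteq\mathrm{DSPACE}(n^{O(\log n)})$.
\end{enumerate}
\end{theorem}

The proof gives two variants. First, suppose the algorithm is
randomized, with error probability at most $1/3$. Take the majority of
polynomially many parallel decisions, and fix coins that work for all
inputs of the given dimensions. The resulting circuits can be supplied
as advice in Lemma~\ref{compress}. So conclusions 1 and 2 hold for
non-uniform circuits.

Second, suppose a deterministic algorithm has the stated time but work
$2^{\polylog(N/\epsilon)}$. For $T\le S$, the construction in
Lemma~\ref{compress} then gives $\log S'\le\polylog S$ and
$T'\le T^\alpha\polylog S$. A constant number of applications shows
that $\mathrm P\subseteq\mathrm{DSPACE}(n^\delta)$ for every
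$\delta>0$.

\section{Parallel Algorithm for Bounded Width}\label{width}

The instances above have very large width. Here we show that this
cannot be avoided, because for bounded width the exponent is at most
$2/3$.

The algorithm follows the Newton proximal method of Monteiro and
Svaiter \cite{MS}, with entropy as the distance. Karmarkar, O'Carroll,
and Sidford \cite{KOS} use related steps to solve matrix games with
$\tilde O(\epsilon^{-2/3})$ matrix--vector products. The idea and the
exponent come from those papers. We give a proof because we need each
step to take polylogarithmic parallel time.

Let $M$ be an $N\times N$ matrix with $M^\top=-M$ and entries in
$[-1,1]$, where $N\ge2$, and let $0<\epsilon\le1$. We seek a
probability vector $x$ with $Mx\ge-\epsilon\one$. With the smooth
maximum $\lmax y=\ln\sum_ie^{y_i}$ used in \cite{Young}, define
\[
\Phi(x)=\lmax(-Mx)-\epsilon|x|\qquad(x\ge0).
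\]
Then $\Phi(0)=\ln N$. If $\Phi(x)\le0$, then $x/|x|$ is a solution.

\begin{figure}[t]
\centering
\fbox{\parbox{0.94\textwidth}{
{\bf in:} skew-symmetric $M\in[-1,1]^{N\times N}$, $\epsilon$\\
{\bf out:} a probability vector $x$ with $Mx\ge-\epsilon\one$

\smallskip
1. Let $x\leftarrow0$, $L\leftarrow\epsilon^{-1/3}$,
$J\leftarrow\lceil12L^2\rceil$,
$r\leftarrow\lceil\log_{3/2}(512/\epsilon)\rceil$.

2. While $\Phi(x)>0$ do:

3. \tab Let $\pi$ be the probability vector proportional to $e^{-Mx}$.

4. \tab For each $\lambda\in\{L/J,2L/J,\ldots,L\}$ in parallel:
\rem{try all step sizes}

5. \tab\tab Let $w_i\leftarrow\pi_ie^{-\lambda(M\pi)_i}$,
$W\leftarrow\operatorname{diag}(w)$, $u\leftarrow0$.

6. \tab\tab Repeat $r$ times:
$u\leftarrow\clip\bigl(-(I+\lambda MW)^{-1}\lambda M\,(W(e^u-u)-\pi)\bigr)$.

7. \tab\tab Let $\tilde z_\lambda\leftarrow We^u$.

8. \tab Among the $\lambda$ with $|\tilde z_\lambda|\le2$, choose one
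minimizing $\Phi(x+\lambda\tilde z_\lambda)$, and let
$x\leftarrow x+\lambda\tilde z_\lambda$.

9. Return $x/|x|$.
}}
\caption{Algorithm for bounded width. It makes
$O(\epsilon^{-2/3}\log N)$ iterations. Exponentials act on each
coordinate, and $\clip$ truncates each coordinate to
$[-\frac12,\frac12]$.}
\label{figalg}
\end{figure}

The algorithm is shown in Fig.~\ref{figalg}. It tries to add
$\lambda z$ to $x$, where $z$ is the vector of weights that results
{\em after} this increment:
\begin{equation}\label{implicit}
z_i=\pi_i\,e^{-\lambda(Mz)_i}\qquad\mbox{for all }i.
\end{equation}
Line~6 solves this equation as long as $\lambda|z-\pi|$ is small. So
either a long step can be taken, or $z$ moves far from $\pi$. In both
cases $\Phi$ drops.

For a positive diagonal matrix $W$, let $\|a\|_W^2=a^\top Wa$. Since
$M$ is skew-symmetric, $G=\lambda MW$ satisfies
$\|(I+G)a\|_W^2=\|a\|_W^2+\|Ga\|_W^2$. Thus $I+G$ is invertible, and
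\begin{equation}\label{skew}
\|(I+G)^{-1}\|_W\le1,\qquad\|(I+G)^{-1}G\|_W\le1.
\end{equation}

\begin{lemma}\label{curve}
Equation~(\ref{implicit}) has a smooth curve of solutions $z(\lambda)$,
$\lambda\ge0$, with $z(0)=\pi$. Along it,
$1-|z|\ge|z-\pi|^2/4$ and $|dz/d\lambda|\le1$.
\end{lemma}
\begin{proof}
Any solution has $\sum_iz_i\ln(z_i/\pi_i)=-\lambda z^\top Mz=0$. Summing
the inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives
$1-|z|\ge\sum_i(\sqrt{z_i}-\sqrt{\pi_i})^2$. In particular $|z|\le1$,
so $\sum_i(\sqrt{z_i}+\sqrt{\pi_i})^2\le4$. The first bound now follows
from Cauchy--Schwarz.

In the variables $y=\ln z$, the equation is $y+\lambda Me^y=\ln\pi$.
Its Jacobian is $I+\lambda MZ$, with $Z=\operatorname{diag}(z)$, and is
invertible. Every solution has $|y_i-\ln\pi_i|\le\lambda$. So the
implicit function theorem extends the solution at $\lambda=0$ to all
$\lambda\ge0$. Differentiating gives $y'=-(I+\lambda MZ)^{-1}Mz$. By
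Cauchy--Schwarz and~(\ref{skew}),
$|z'|\le\|y'\|_Z\le\|Mz\|_Z\le1$.
\end{proof}

\begin{lemma}\label{inner}
If $\lambda|z(\lambda)-\pi|\le1/2$, then
$|\tilde z_\lambda-z(\lambda)|\le\epsilon/256$.
\end{lemma}
\begin{proof}
Let $z=z(\lambda)$ and $u^*=-\lambda M(z-\pi)$. Then $u^*$ lies in the
cube $[-\frac12,\frac12]^N$, and $z=We^{u^*}$. Hence $|w|\le\sqrt e$.
Adding $\lambda MWu^*$ to both sides of
$u^*=-\lambda M(We^{u^*}-\pi)$ shows that $u^*$ is a fixed point of the
map in line~6.

On $[-\frac12,\frac12]$, the function $e^t-t$ has Lipschitz constant
$\sqrt e-1<2/3$. Clipping does not increase distances in
$\|\cdot\|_W$. So by~(\ref{skew}) the map in line~6 contracts the cube
by a factor $2/3$ in this norm. The final $u$ therefore has
$\|u-u^*\|_W\le(2/3)^r\sqrt{|w|}/2$, and
\[
|\tilde z_\lambda-z|\le\sqrt e\,\sqrt{|w|}\;\|u-u^*\|_W
\le(e/2)(2/3)^r\le\epsilon/256.\qedhere
\]
\end{proof}

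\begin{lemma}\label{progress}
From any $x\ge0$, lines 3--8 decrease $\Phi$ by at least
$\epsilon^{2/3}/128$.
\end{lemma}
\begin{proof}
Let $\gamma(\lambda)=\lambda|z(\lambda)-\pi|$, so $\gamma(0)=0$. By
Lemma~\ref{curve}, $\gamma$ has Lipschitz constant at most $2+L\le3L$
on $[0,L]$. It thus changes by at most $1/4$ between consecutive
multiples of $L/J$. Take the first $\lambda$ in line~4 with
$\gamma(\lambda)\ge1/4$, or $\lambda=L$ if there is none. Then
$\gamma(\lambda)\le1/2$. For $z=z(\lambda)$,
equation~(\ref{implicit}) gives
\[
\Phi(x)-\Phi(x+\lambda z)=-\ln|z|+\epsilon\lambda|z|
\ge(1-|z|)+\epsilon\lambda|z|.
\]
If $\gamma(\lambda)\ge1/4$, then Lemma~\ref{curve} gives
$1-|z|\ge1/(64\lambda^2)\ge\epsilon^{2/3}/64$. If $\lambda=L$, the
right side is at least $\epsilon L=\epsilon^{2/3}$.

By Lemma~\ref{inner}, $|\tilde z_\lambda|\le2$, so line~8 considers
this $\lambda$. The function $\Phi$ is 2-Lipschitz in the 1-norm. So
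using $\tilde z_\lambda$ in place of $z$ loses at most
$2L\epsilon/256=\epsilon^{2/3}/128$.
\end{proof}

There are thus $O(\epsilon^{-2/3}\log N)$ iterations, and
$|x|=O(\epsilon^{-1}\log N)$ throughout. It follows, using~(\ref{skew}),
that the numbers $w_i$, $1/w_i$, and the entries of
$(I+\lambda MW)^{-1}$ are at most $N^{O(1/\epsilon)}$ in absolute
value. Polynomially many bits therefore suffice to compute each
candidate increment, and its value of $\Phi$, with error at most
$\epsilon/10^4$. Lemma~\ref{progress} holds from every $x\ge0$, so
these errors cost only a constant fraction of the progress in each
iteration. We stop when the computed value certifies $\Phi(x)\le0$.
Arithmetic, power series, and matrix inversion at this precision take
polylogarithmic time and polynomial work \cite{BCH,Csanky}.

\begin{theorem}\label{bounded}
Given an upper bound $\rho$ on the width, a packing problem and its
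dual covering problem can be approximated within $1+\epsilon$ by a
deterministic parallel algorithm. Its time is $(\rho/\epsilon)^{2/3}$
times a polylogarithmic function of the input size and $\rho/\epsilon$,
and its work is polynomial in these two quantities.
\end{theorem}
\begin{proof}
Scale $A$ so that its largest entry is 1. The zero-sum game with matrix
$A$ then has value $\nu\ge1/\rho$, and the optimum of the packing
problem is $1/\nu$. Symmetrize the game as in \cite{BvN}, by
$M_{(i,j),(i',j')}=A_{i'j}-A_{ij'}$. Run Fig.~\ref{figalg} with
accuracy $\epsilon/(2\rho)$. It returns a distribution on pairs
$(i',j')$ whose marginals $y$ and $x$ satisfy
$(A^\top y)_j-(Ax)_i\ge-\epsilon\nu/2$ for all $i$ and $j$. Since
$\min A^\top y\le\nu\le\max Ax$, the vectors $x/\max Ax$ and
$y/\min A^\top y$ are the required solutions.
\end{proof}

Unless the three conclusions of Theorem~\ref{main} hold, then,
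width-independence raises the exponent of deterministic polynomial-work
algorithms from at most $2/3$ to at least 1.

\section{Examples}\label{examples}

\subsection{Non-Negative Linear Equations}

Motivated by x-ray tomography, Young \cite{Young} considers the
following problem. Given $A\ge0$, find $x\ge0$ with
$\one\le Ax\le(1+\epsilon)\one$, or report that $Ax=\one$ has no
non-negative solution.

Take $A$ from Theorem~\ref{reduction}. If the circuit has value 1, then
$Ax=\one$ has a 0/1 solution. If it has value 0, there is no
approximate solution, since $Ax\ge\one$ forces $|x|\ge K$ while
$Ax\le(1+\epsilon)\one$ forces $|x|<K$. So Theorem~\ref{main} holds for
this problem too. It holds even if each variable occurs in only
$\epsilon^{-O(1)}$ equations, because a variable in Fig.~\ref{figlp}
occurs in at most $p^3+1$ rows and $p=O(R^2)$. The result concerns
general 0/1 matrices. We do not claim it for the matrices of any
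particular scanning geometry.

\subsection{Markov Decision Processes}

Backward induction evaluates an explicitly given Markov decision
process with horizon $R$ in parallel time $R$ times a polylogarithmic
factor. Our argument shows that this dependence on $R$ is also
conditionally optimal.

Read the program of Lemma~\ref{program} backwards, as in the proof
systems of \cite{FL,GKR}. A state $(s,q,a)$ stands for the claim
$f_s(q)=a$. The start state is $(R,0,(1,1))$. For $s\ge1$, the actions
are the labels $g$ with $\Gamma_s(q,g)=a$; if there is none, the
process ends with reward 0. Action $g$ leads to $(s-1,q',g(q'))$, where
$q'$ is uniform on $\ell_{s-1}(q)$. At $s=0$ the reward is 1 if
$a=(0,0)$, and is 0 otherwise.

If the program accepts, choosing the correct labels earns reward 1. If
it rejects, the first claim is false. From a false claim every
available label is incorrect, so the next claim is true with
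probability at most $D/p$. The value is then at most $RD/p<1/2$.

This process has size $N^{O(1)}$ and can be written down in space
$O(\log N)$. It can therefore replace the packing problem in
Lemma~\ref{compress}. Hence the conclusions of Theorem~\ref{main}
follow from any deterministic polynomial-work algorithm that estimates
the value within $\pm1/4$ in time $R^\alpha$ times a polylogarithmic
factor, for a constant $\alpha<1$.

\section{Final Remarks}

Our hard instances have $1/\epsilon=N^{o(1)}$. Theorem~\ref{main}
therefore says nothing about time bounds that contain a power of $N$,
such as those of interior-point methods. It also says nothing about
sequential time, and we prove no new upper bound for mixed problems.

Open problem: make the reduction in Theorem~\ref{reduction} have
polynomial size for all $T\le S$, keeping $1/\epsilon\le T\polylog S$.
The proof of Lemma~\ref{p} would then give polylogarithmic depth, so
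any exponent below 1 would imply $\mathrm{EXP}=\mathrm{PSPACE}$.

Determine the exponent for bounded width. Theorem~\ref{bounded} gives
$2/3$, and our reduction gives no positive lower bound. Determine it
also for matrices with a bounded number of non-zeros in every row and
column.

\end{document}
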